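# DETERMINING THE DIMENSION IN FUNCTIONAL SLICED INVERSE REGRESSION WITH ELLIPTICAL CURVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Functional Sliced Inverse Regression requires the number $K$ of indexes through which a curve acts on a response. The usual tests for $K$ are asymptotic, use a bounded number of principal components, and miss symmetric dependence. We first show that, for Gaussian curves, the remaining eigenvalues of the method are bounded by those of an explicit random matrix, in finite samples and simultaneously in the number of components. For elliptical curves, we then build a finite-sample lower confidence bound for $K$. Under a second moment, it gives a consistent estimate whatever the link function. For Gaussian curves with polynomially decreasing eigenvalues and fixed slices, it detects a weak direction at the adaptive minimax threshold, constant included. Finally, the linearity condition alone allows no nontrivial finite-sample test of $K\le K_0$ when $K_0\ge1$.

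## 1. INTRODUCTION

Spectra, growth curves and recorded signals are common regressors, and their analysis often starts by summarizing each curve with a few numbers. Ferré and Yao (2003) proposed to do this by carrying the Sliced Inverse Regression (SIR) of Li (1991) over to a Hilbert space. The regressor $X$ lies in a separable, infinite dimensional Hilbert space $H$ with inner product $(.,.)$, and the real response satisfies

$$Y=f((\beta_1,X),\dots,(\beta_K,X),\varepsilon),\tag{1.1}$$

where $f$ is unknown and $\varepsilon$ is independent of $X$. Throughout, $K$ is the smallest number of indexes for which the law of $(X,Y)$ has this form. The span of the $\beta_j$'s is the effective dimension reduction (EDR) space.

When $K$ is known, the estimation of this space is well understood: Chen et al. (2023) obtain the minimax rate under smoothness and coverage conditions. The choice of $K$ is less settled. In finite dimension, Li (1991) tests $K\le K_0$ with the SIR eigenvalues that remain after the first $K_0$; see also Ferré (1998) and Cook and Yin (2001). In their Remark 5, Ferré and Yao point out that the underlying perturbation arguments fail for curves, and they leave the question open.

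The closest earlier work is Li and Hsing (2010). For Gaussian curves whose covariance has distinct eigenvalues, they obtain asymptotic chi-squared tests, with the number of components kept in a fixed finite range. For elliptical curves, their theorem also requires the truncated SIR matrix to have rank exactly $K_0$. As they note, these procedures do not see the directions in which the dependence is symmetric.

We therefore ask whether $K$ can be tested with a guaranteed level at the actual sample size, without missing any direction and without loss of power. Our main tool is to replace perturbation theory by invariance and eigenvalue interlacing.

Section 2 deals with the original estimator and Gaussian curves. We show that Li's test has a finite-sample version with the same degrees of freedom. No spacing of the eigenvalues is needed, and the number of components may be almost $n$.

Section 3 contains the main results. We construct a single statistic $\widehat K$ with three properties.

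- For elliptical curves, $P(\widehat K\le K)\ge1-\gamma$ in finite samples, with no moment condition.
- If these curves have a second moment, $P(\widehat K\ge K)\to1$ for every link $f$.
- For Gaussian curves with polynomially decreasing eigenvalues and fixed slices, $\widehat K$ detects a small SIR eigenvalue at the best threshold available when the roughness of the directions is unknown. We find the constant in this threshold, for directions involving $o(n/\log n)$ components.

We also show that ellipticity cannot simply be replaced by the linearity condition. Section 4 returns to the Brownian example of Ferré and Yao. The proofs are in the Appendix.

## 2. THE REMAINING EIGENVALUES FOR GAUSSIAN CURVES

We write $(x\otimes y)(z)=(x,z)y$. The operator and Hilbert–Schmidt norms are $\|.\|_\infty$ and $\|.\|_2$. For self-adjoint operators, $\preceq$ is the usual order and $\lambda_j(A)$ is the $j$th largest eigenvalue of $A$. Our basic assumption is:

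(H-1) $X=\mu+\Theta G$, where $G$ is a centered Gaussian variable with injective covariance operator $\Gamma$, and $\Theta>0$ is independent of $G$.

This is the form taken by nondegenerate elliptical laws in infinite dimension (see Li and Hsing, 2010, Section 2.2). The Gaussian case is $\Theta=1$. The center $\mu$, the operator $\Gamma$ and the law of $\Theta$ are unknown. We denote by $\alpha_1\ge\alpha_2\ge\dots$ and $V_1,V_2,\dots$ the eigenvalues and eigenvectors of $\Gamma$, and we put $(x,y)_\Gamma=(\Gamma x,y)$.

Let $b_1,\dots,b_K$ be a $\Gamma$-orthonormal basis of the EDR space, and let $B_j=(b_j,X-\mu)$. Since only the law of $(X,Y)$ matters, we may take $\varepsilon$ independent of $(\Theta,G)$. Then

$$X=\mu+\sum_{j=1}^K B_j\Gamma b_j+\Theta W,\qquad W=G-\sum_{j=1}^K(b_j,G)\Gamma b_j,\tag{2.1}$$

and $W$ is a centered Gaussian variable independent of $(\Theta,B,Y)$. This also holds for a vector response.

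Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample, divided into $S$ nonempty slices by any rule that depends only on the responses. With slice sizes $n_s$ and slice means $\bar X_s$, put

$$\Gamma_n=\frac1n\sum_i(X_i-\bar X)\otimes(X_i-\bar X),\qquad \Gamma_{en}=\sum_s\frac{n_s}{n}(\bar X_s-\bar X)\otimes(\bar X_s-\bar X).$$

Let $\Gamma_{n,k}$ be the truncation of $\Gamma_n$ to its first $k$ eigenvectors, and let $\widehat\lambda_{1,k}\ge\widehat\lambda_{2,k}\ge\dots$ be the eigenvalues of $\Gamma_{n,k}^+\Gamma_{en}$. These are the eigenvalues computed by Ferré and Yao.

**Theorem 2.1.** *Assume (H-1) with $\Theta=1$, and $K\le K_0$. Put $N=n-1-2K_0$ and $q=S-1-K_0$, and suppose that $1\le q\le N$. On an extension of the probability space, there is a uniformly distributed $N\times q$ matrix $\Xi$ with orthonormal columns, independent of $(Y_1,\dots,Y_n,\Gamma_n)$, whose rows $\xi_1',\dots,\xi_N'$ satisfy almost surely*

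$$\widehat\lambda_{K_0+j,\,k}\le\lambda_j\Big(\sum_{i=1}^{k-K_0}\xi_i\xi_i'\Big)\qquad\text{for all }j\le q\text{ and all }K_0<k\le n-1-K_0 .$$

For these values of $k$, define

$$T_k=N\sum_{j>K_0}\widehat\lambda_{j,k},\qquad U_k=N\sum_{i\le k-K_0}|\xi_i|^2,\qquad d_k=(k-K_0)(S-1-K_0).$$

The law of the sequence $(U_k)$ depends only on $n$, $S$ and $K_0$, and can be simulated.

**Corollary 2.2.** *Under the same assumptions, for any thresholds $(t_k)$,*

$$P(T_k>t_k\text{ for some }k)\le P(U_k>t_k\text{ for some }k).$$

*If $k$ is any function of $(Y_1,\dots,Y_n,\Gamma_n)$, rejecting when $T_k$ exceeds the $(1-\gamma)$-quantile of $U_k$ gives a test of level at most $\gamma$. Moreover, for all $x>0$,*

$$P\big(T_k\ge d_k+2\sqrt{d_kx}+2x\big)\le e^{-x}.$$

The proofs are given in Appendix 5.1.

**Remark 1** For fixed $k$ and $S$, $U_k$ converges in law to $\chi^2_{d_k}$. We thus recover the asymptotic bounds in Theorems 3.1 and 3.4 of Li and Hsing (2010), and their limit theorem shows that $d_k$ cannot be reduced. Finite-sample bounds for tests of dimensionality in the multivariate analysis of variance go back to Schott (1984). The difficulty here is that the empirical principal components depend on the indexes, and need not be close to the true components.

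## 3. ESTIMATION OF THE DIMENSION FOR ELLIPTICAL CURVES

Theorem 2.1 uses rotations of the sample, which do not preserve a general elliptical law. Changes of sign of $W$ do preserve it. Although $W$ is not observed, interlacing will allow us to change the signs of the observed curves instead.

Let $n\ge8$. We set aside $n_0=\lceil n/\log n\rceil$ pilot curves, with mean $\bar X_0$ and empirical covariance operator $\Gamma_0$. Suppose that we are given a bounded operator $T$, an integer $r$, and a partition of the other observations into nonempty groups $J_s$ of sizes $n_s$. For a vector of signs $\sigma$, put

$$z_i=(1,T(X_i-\bar X_0))\in\mathbb R\oplus H,\qquad \Sigma_s=\frac1{n_s}\sum_{i\in J_s}z_i\otimes z_i,\qquad M_s(\sigma)=\frac1{\sqrt{n_s}}\sum_{i\in J_s}\sigma_iz_i .$$

Let $A(\sigma)$ be the symmetric matrix with entries

$$A(\sigma)_{ss'}=(M_s(\sigma),M_{s'}(\sigma))-1_{s=s'}\operatorname{tr}\Sigma_s .$$

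We write $A$ for its value when all signs are $+1$. We draw $n$ independent uniform sign vectors $\sigma^1,\dots,\sigma^n$ and define

$$\widehat p=\frac{1+\#\{u\le n:\ \lambda_1(A(\sigma^u))+r\max_s\|\Sigma_s\|_\infty\ge\lambda_{r+1}(A)\}}{n+1},\tag{3.1}$$

with $\widehat p=1$ if there are at most $r$ groups.

To test $K\le K_0$, we use two sequences of such quantities, indexed by $l\ge1$.

The first, $\widehat p_l$, is designed for weak directions. The groups are given by a fixed partition $I_1,\dots,I_S$ of the response axis into intervals, and

$$r=K_0+1,\qquad T=g_l(\Gamma_0),\qquad g_l(x)=\frac{\sqrt{(x-\nu_l)_+}}{x},\qquad \nu_l=e^{-l/\log(l+1)},$$

with $g_l(0)=0$. Thus $T$ is a regularized version of $\Gamma^{-1/2}$.

The second, $\widehat p\,'_l$, is designed for the directions that SIR does not see. Draw $\omega_1,\omega_2,\dots$, independently of each other and of the data, from a centered Gaussian law on $H$ with injective covariance. Partition $\mathbb R^{K_0+2}$ into the dyadic cubes of side $2^{-l}$ contained in $[-l,l)^{K_0+2}$, and one remaining cell. Group the observations according to the cell containing

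$$\big(Y_i,(\omega_1,X_i),\dots,(\omega_{K_0+1},X_i)\big),$$

and take $T=I$ and $r=2K_0+2$.

For $\gamma\in(0,1)$, we reject $K\le K_0$ if, for some $l$,

$$\min(\widehat p_l,\widehat p\,'_l)\le\gamma w_l,\qquad w_l=\frac12\Big(\frac1{\log_2(l+1)}-\frac1{\log_2(l+2)}\Big).$$

Only $l\le n$ can lead to rejection, so the computation is finite. We define $\widehat K$ as the smallest $K_0\ge0$ which is not rejected. For consistency, we assume that

(H-2) $E(\Theta^2)<\infty$.

**Theorem 3.1.** *Consider model (1.1), with an arbitrary measurable $f$.*

*(i) Under (H-1), $P(\widehat K\le K)\ge1-\gamma$ for every $n\ge8$ and every $\gamma$.*

*(ii) Under (H-1) and (H-2), if $\gamma=\gamma_n$ satisfies $n\gamma_n\to\infty$, then $P(\widehat K\ge K)\to1$. If also $\gamma_n\to0$, then $P(\widehat K=K)\to1$.*

The proof is given in Appendix 5.2.

We now ask how weak a direction can be and still be detected. Fix $K_0$, $\gamma$, $\mu$, $\Gamma$, the $S\ge K_0+2$ intervals, and a number $0<p_*\le1/S$. Put

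$$p_s=P(Y\in I_s),\qquad \mu_s=E(X\mid Y\in I_s),\qquad \tilde\Gamma_e=\sum_sp_s(\mu_s-\mu)\otimes(\mu_s-\mu).$$

Let $\mathcal A(R,\rho)$ be the set of laws (1.1) such that $X\sim N(\mu,\Gamma)$, $\min_sp_s\ge p_*$, and there are $\Gamma$-orthonormal vectors $b_1,\dots,b_{K_0+1}$ with

$$\tilde\Gamma_eb_j=\tilde\lambda_j\Gamma b_j,\qquad\tilde\lambda_j\ge\rho,\qquad \|b\|\le R\|b\|_\Gamma\ \text{ for all }b\in\operatorname{span}(b_1,\dots,b_{K_0+1}).$$

Thus $\rho$ bounds the first $K_0+1$ SIR eigenvalues from below, while $R$ measures the roughness of the directions. We assume that

(H-3) $X$ is Gaussian and $\alpha_j\sim C_0j^{-a}$, with $C_0>0$ and $a>1$,

(H-4) $R_n\to\infty$ and $R_n^{2/a}(\log n)/n\to0$.

Define

$$k(R)=\big((2a+1)C_0R^2\big)^{1/a},\qquad \rho_n(R)=\frac1n\sqrt{\frac{2(2a+1)}{a+1}\,k(R)\log\log R},$$

$$\mathcal A_n(c)=\bigcup_{\sqrt{R_n}\le R\le R_n}\mathcal A(R,c\rho_n(R)).$$

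**Theorem 3.2.** *Assume (H-3) and (H-4).*

*(i) If $c>1$, then $\inf_{P\in\mathcal A_n(c)}P(\widehat K>K_0)\to1$.*

*(ii) If $0<c<1$, any tests $\phi_n$ of level at most $\gamma$ on the laws with $X\sim N(\mu,\Gamma)$ and $K\le K_0$ satisfy*

$$\limsup_n\ \inf_{P\in\mathcal A_n(c)}E_P(\phi_n)\le\gamma .$$

The proof is given in Appendices 5.3 and 5.4.

**Remark 2** The statistic $\widehat K$ does not use $a$, $C_0$ or $R_n$. In contrast, the proof of (ii) allows the competing test to know $\mu$, $\Gamma$ and the first $K_0$ indexes. Validity over all elliptical laws therefore costs nothing in the Gaussian threshold. For fixed $R$, letting $R_n$ grow slowly shows that the power tends to one on $\mathcal A(R,\rho)$ whenever $n\rho\to\infty$.

Ferré and Yao work under the linearity condition, which is weaker than ellipticity. Our last result shows that this condition is not enough for a finite-sample test.

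**Theorem 3.3.** *Fix $n$. Suppose that a test has level at most $\gamma$ for every law such that $Y=f((\beta,X),\varepsilon)$, $E(X\mid(\beta,X))$ is affine in $(\beta,X)$, $E\|X\|^4<\infty$, and the covariance of $X$ is injective. Then its power is at most $\gamma$ at every law of $(X,Y)$ for which $E\|X\|^4<\infty$ and some variable $(b,X)$ has no atom.*

The proof is given in Appendix 5.5.

**Remark 3** Several ingredients come from earlier work.

- Sign changes are used to select a rank in PCA by Hong, Sheng and Dobriban (2020). Diagonal terms are removed as in Chen and Qin (2010).
- The Fourier identity behind $\widehat p\,'_l$ is due, in finite dimension, to Zhu and Zeng (2006). Zeng (2008) gives asymptotic dimension tests in that setting. Gaussian random projections in a Hilbert space are studied by Cuesta-Albertos, Fraiman and Ransford (2007).
- The weights in $g_l$ are those of Ermakov (1990). The iterated logarithm and the multiscale prior come from adaptive testing in white noise (Spokoiny, 1996; Ingster and Suslina, 2003). Hilgert, Mas and Verzelen (2013) give adaptive rates for testing a zero slope in the functional linear model.
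- Theorem 3.3 combines ideas of Bahadur and Savage (1956) and Shah and Peters (2020).

**Remark 4** Our tests may be conservative. We prove consistency, but no optimality, for directions invisible to SIR and for non-Gaussian curves. The conjecture of Li and Hsing (2010) on their adjusted statistic concerns a different test and is not decided here.

## 4. THE BROWNIAN EXAMPLE

Let $X$ be a standard Brownian motion in $L^2([0,1])$. Then $a=2$ and $C_0=\pi^{-2}$, and the threshold of Theorem 3.2 is

$$\rho_n(R)=\frac1n\Big(\frac{10\sqrt5}{3\pi}\,R\log\log R\Big)^{1/2}.$$

Corollary 2.2 can be applied without simulation. With $n=500$, $S=10$ and $K_0=2$, choose any $k$ between $3$ and $497$ from the eigenvalues of $\Gamma_n$, and put $d=7(k-2)$. Rejecting when $495\sum_{j>2}\widehat\lambda_{j,k}\ge d+2\sqrt{3d}+6$ gives a test of level less than $0.05$.

The first simulation of Ferré and Yao uses

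$$Y=\exp((\beta_1,X))+\exp(|(\beta_2,X)|)+\varepsilon,$$

with $\beta_1$ and $\beta_2$ proportional to $V_2$ and $V_3$. The two indexes are independent, and $Y$ is even in the second. The covariance of $E(X\mid Y)$ therefore has rank one, although $K=2$, so that a consistent estimate of this rank gives the wrong dimension. By Theorem 3.1, $\widehat K$ converges in probability to $2$ when, for instance, $\gamma_n=n^{-1/2}$.

## 5. APPENDIX

### 5.1. Proof of Theorem 2.1 and Corollary 2.2.

Let $\mathbb X:H\to\mathbb R^n$ be the map $b\mapsto((b,X_i-\bar X))_i$. It has rank $n-1$ almost surely. Let $\mathcal S\subset\mathbb R^n$ be the space of centered vectors which are constant on slices, and let $\mathcal V_k$ be the image under $\mathbb X$ of the span of the first $k$ eigenvectors of $\Gamma_n$. Write $\Pi_{\mathcal V}$ for the orthogonal projector on $\mathcal V$. Since $n\Gamma_n=\mathbb X^*\mathbb X$ and $n\Gamma_{en}=\mathbb X^*\Pi_{\mathcal S}\mathbb X$, the singular value decomposition of $\mathbb X$ gives

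$$\widehat\lambda_{j,k}=\lambda_j(\Pi_{\mathcal V_k}\Pi_{\mathcal S}\Pi_{\mathcal V_k}).$$

Let $\mathcal F$ be generated by the responses and by the $n\times K$ matrix $\mathbb B$ of the indexes in (2.1). We make the following $\mathcal F$-measurable choices. Take a subspace $\mathcal S_1\subset\mathcal S$ of dimension $q$, orthogonal to the columns of $\mathbb B$. Its orthogonal complement $\mathcal S_2$ in $\mathcal S$ has dimension $K_0$. Then take a space $\mathcal L$ of dimension $2K_0+1$, orthogonal to $\mathcal S_1$, which contains the constants, the columns of $\mathbb B$, and $\mathcal S_2$. This is possible because $q\le N$, and we have $\dim\mathcal L^\perp=N$.

Draw $O$ uniformly among the orthogonal matrices which fix $\mathcal L$ pointwise. By (2.1), each such matrix preserves the law of $\mathbb X$ given $\mathcal F$. Therefore $\mathbb X^\circ=O^{-1}\mathbb X$ is conditionally independent of $O$ given $\mathcal F$. It gives the same $\Gamma_n$ as $\mathbb X$, and its spaces $\mathcal V_k^\circ$ satisfy $\mathcal V_k=O\mathcal V_k^\circ$.

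The spaces $\mathcal V_k^\circ\cap\mathcal S_2^\perp$ increase with $k$ and have dimension at least $k-K_0$. As functions of $(\mathcal F,\mathbb X^\circ)$, choose linearly independent vectors $v_i\in\mathcal V^\circ_{K_0+i}\cap\mathcal S_2^\perp$, $i\le N$. By the QR decomposition, choose an orthonormal basis $(e_i)$ of $\mathcal L^\perp$ such that $v_i\in\mathcal L\oplus\operatorname{span}(e_1,\dots,e_i)$. Put

$$\mathcal W_k=O\operatorname{span}(v_i:i\le k-K_0),\qquad \mathcal T_k=O\operatorname{span}(e_i:i\le k-K_0).$$

The space $\mathcal W_k$ has codimension $K_0$ in $\mathcal V_k$, is orthogonal to $\mathcal S_2$, and is contained in $\mathcal L\oplus\mathcal T_k$. Using these three facts in turn, starting with Cauchy's interlacing theorem, we get

$$\widehat\lambda_{K_0+j,k}\le\lambda_j(\Pi_{\mathcal W_k}\Pi_{\mathcal S}\Pi_{\mathcal W_k})=\lambda_j(\Pi_{\mathcal S_1}\Pi_{\mathcal W_k}\Pi_{\mathcal S_1})\le\lambda_j(\Pi_{\mathcal S_1}\Pi_{\mathcal T_k}\Pi_{\mathcal S_1}).$$

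Let $u_1,\dots,u_q$ be an $\mathcal F$-measurable orthonormal basis of $\mathcal S_1$, and put $\Xi_{ij}=u_j'Oe_i$. The last eigenvalue above is $\lambda_j(\sum_{i\le k-K_0}\xi_i\xi_i')$. Given $(\mathcal F,\mathbb X^\circ)$, the matrix $\Xi$ is uniform. This proves the theorem.

Since $\Gamma_{en}$ has rank at most $S-1$, summing over $j\le q$ gives $T_k\le U_k$ for all $k$. With the independence of $\Xi$, this proves the first two assertions of the corollary.

For the third, write a standard Gaussian $N\times q$ matrix as $Z=\Xi(Z'Z)^{1/2}$, where the two factors are independent. As $E(Z'Z)=NI$, the variable $U_k$ is the conditional mean, given $\Xi$, of the sum of squares of the first $k-K_0$ rows of $Z$. Jensen's inequality yields

$$\log Ee^{t(U_k-d_k)}\le \log Ee^{t(\chi^2_{d_k}-d_k)}\le \frac{d_kt^2}{1-2t},\qquad 0<t<\tfrac12,$$

and Chernoff's bound gives the result. □

### 5.2. Proof of Theorem 3.1.

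We need two lemmas.

**Lemma 5.1.** *Fix the groups. Suppose that there is a nonrandom orthogonal projector $Q$, with kernel of dimension at most $r$, such that the joint law of $(Qz_i)$ is invariant under changes of signs. Then (3.1) satisfies $P(\widehat p\le x)\le x$ for all $x\in[0,1]$.*

*Proof.* We may assume that there are more than $r$ groups. Let $A_0(\sigma)$ and $A_0$ be the matrices computed from the $Qz_i$. Then

$$A(\sigma)=A_0(\sigma)+A_1(\sigma)-\Delta .$$

Here $A_1(\sigma)$ is the Gram matrix of the vectors $(I-Q)M_s(\sigma)$, so it is nonnegative with rank at most $r$. The matrix $\Delta$ is diagonal, with entries $\operatorname{tr}((I-Q)\Sigma_s)\in[0,r\|\Sigma_s\|_\infty]$. Weyl's inequalities give

$$\lambda_{r+1}(A)\le\lambda_1(A_0),\qquad \lambda_1(A_0(\sigma))\le\lambda_1(A(\sigma))+r\max_s\|\Sigma_s\|_\infty .$$

Consequently,

$$(n+1)\widehat p\ge1+\#\{u:\lambda_1(A_0(\sigma^u))\ge\lambda_1(A_0)\}.$$

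Multiplying the $Qz_i$ by further independent uniform signs leaves their law unchanged. It follows that $A_0,A_0(\sigma^1),\dots,A_0(\sigma^n)$ are exchangeable. The right side above is then at most $j$ with probability at most $j/(n+1)$. □

**Lemma 5.2.** *Assume (H-1), (H-2) and $1\le m\le K$. For fixed $\omega_1,\dots,\omega_m$, let $\mathcal E$ be the space of the vectors*

$$E\big[\varphi(Y,(\omega_1,X),\dots,(\omega_m,X))(X-\mu)\big],$$

*with $\varphi$ real, bounded and measurable. For almost every draw of the $\omega_j$'s, we have $2m\le\dim\mathcal E\le K+m$.*

*Proof.* The upper bound follows from (2.1), applied to the enlarged response. Next,

$$E[\sin((\omega,X-\mu))(X-\mu)]=E\big[\Theta^2e^{-\Theta^2\|\omega\|_\Gamma^2/2}\big]\,\Gamma\omega ,$$

so $\mathcal E$ contains each $\Gamma\omega_j$.

For $\omega\in H$, put $\theta=((\omega,b_j)_\Gamma)_{j\le K}$ and $t=\|\omega\|_\Gamma^2-|\theta|^2$. Integrating out $W$ in (2.1) gives

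$$E\big[1_{Y\le y}e^{i(\omega,X-\mu)}(X-\mu)\big]=\sum_{j=1}^KF_{y,j}(\theta,t)\Gamma b_j+\zeta\,\Gamma\omega,\tag{5.1}$$

where $\zeta$ is a complex number and

$$F_y(\theta,t)=E\big[1_{Y\le y}\,e^{i\theta'B-\Theta^2t/2}(B-i\Theta^2\theta)\big]\in\mathbb C^K .$$

Given $\Theta$, the vector $B$ is $N(0,\Theta^2I)$. Hence $F_y$ extends holomorphically to $\{|\operatorname{Im}\theta|^2<\operatorname{Re}t\}$, and it is real analytic on $\mathbb R^K\times(0,\infty)$.

We show that, for each nonzero $v\in\mathbb R^K$, there is a rational $y$ such that $v'F_y$ is not identically zero. Suppose not, and write $h_y(B)=P(Y\le y\mid X)$. Apply the uniqueness of the Laplace transform in $t$, first for rational $\theta$, and then use continuity in $\theta$. We obtain some $\tau>0$ such that

$$E\big[h_y(\tau Z)\,v'(Z-i\theta)e^{i\theta'Z}\big]=0$$

for all $\theta\in\mathbb R^K$ and all rational $y$, where $Z\sim N(0,I_K)$. The left side is the Fourier transform of the product of the Gaussian density and the distributional derivative $\partial_v[h_y(\tau\,\cdot)]$. This derivative therefore vanishes. Since $B$ has a density, the conditional law of $Y$ depends only on the projection of $B$ on $v^\perp$. This contradicts the minimality of $K$.

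When $\omega$ is drawn at random, $(\theta,t)$ has a density. Indeed, $\theta$ is a nondegenerate Gaussian vector. Given $\theta$ and all but one of the remaining independent Gaussian coordinates of $\omega$, $t$ is a nonconstant quadratic function of that coordinate. The zero set of a nonzero analytic function is Lebesgue null. Thus, for each fixed $v\ne0$, almost surely $v'F_y(\theta,t)\ne0$ for some rational $y$.

Let $E_j\subset\mathbb R^K$ be spanned by the real and imaginary parts of the $F_y$ evaluated at $\omega_1,\dots,\omega_j$. If $E_{j-1}\ne\mathbb R^K$, take $v\perp E_{j-1}$. The previous paragraph shows that $E_j\neq E_{j-1}$ almost surely. Hence $\dim E_m\ge m$.

By (5.1), $\mathcal E$ contains $m$ independent vectors in the span of the $\Gamma b_j$. It also contains the $m$ vectors $\Gamma\omega_j$, which are almost surely independent modulo that span, because $H$ has infinite dimension. □

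We now prove (i). Condition on the pilot curves, on the $\omega_j$'s and on the groups, and take $K_0=K$. For $\widehat p_l$, let the kernel of $Q$ be spanned by

$$(1,T(\mu-\bar X_0)),\quad(0,T\Gamma b_1),\ \dots,\ (0,T\Gamma b_K).$$

By (2.1), $Qz_i=Q(0,\Theta_iTW_i)$. The $W_i$ are independent, symmetric, and independent of the groups and of the $\Theta_i$. So Lemma 5.1 applies with $r=K+1$.

For $\widehat p\,'_l$, the enlarged response follows a model with at most $2K+1$ indexes, and the same argument applies with $r=2K+2$. The probability of rejecting the true value $K$ is thus at most $2\gamma\sum_lw_l=\gamma$.

To prove (ii), let $K_0<K$, and fix $\omega_j$'s for which Lemma 5.2 holds with $m=K_0+1$. The vectors $E[\varphi\cdot(1,X-\mu)]$ span $\mathbb R\oplus\mathcal E$, whose dimension is at least $2K_0+3=r+1$. The dyadic partitions increase and generate the Borel sets, and this space is finite dimensional. Hence, for some fixed $l$, the indicators of the cells of the $l$th partition already span it.

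For this $l$, the law of large numbers shows that $A/n$ converges in probability to a Gram matrix of rank at least $r+1$, and that $\sum_s\operatorname{tr}\Sigma_s=O_p(1)$. Moreover,

$$\lambda_1(A(\sigma))\le\sum_s\|M_s(\sigma)\|^2,$$

and the mean of the right side over the signs is $\sum_s\operatorname{tr}\Sigma_s$. By Markov's inequality, the count in (3.1) is $O_p(1)$. Therefore $\widehat p\,'_l=O_p(1/n)=o_p(\gamma_nw_l)$.

Integrating over the $\omega_j$'s, each of the finitely many values $K_0<K$ is rejected with probability tending to one. □

### 5.3. Proof of Theorem 3.2 (i).

We use the following known results, in which $C$ is an absolute constant.

**Lemma 5.3.** *(a) (Koltchinskii and Lounici, 2017.) If $Z_1,\dots,Z_m$ are independent centered Gaussian variables in $H$ with covariance $\Sigma$, then*

$$E\Big\|\frac1m\sum Z_i\otimes Z_i-\Sigma\Big\|_\infty\le C\Big(\sqrt{\|\Sigma\|_\infty\operatorname{tr}\Sigma/m}+\operatorname{tr}\Sigma/m\Big).$$

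*(b) (Hsu, Kakade and Zhang, 2012; Rudelson and Vershynin, 2013.) For fixed vectors $y_i$ and independent uniform signs, put $\Sigma=\sum y_i\otimes y_i$ and $\Phi=\|\sum\sigma_iy_i\|^2-\operatorname{tr}\Sigma$. For $x>0$,*

$$P\big(\Phi>2\|\Sigma\|_2\sqrt x+2\|\Sigma\|_\infty x\big)\le e^{-x},\qquad P\big(|\Phi|>C(\|\Sigma\|_2\sqrt x+\|\Sigma\|_\infty x)\big)\le2e^{-x}.$$

Take any sequence of laws in $\mathcal A(R,c\rho_n(R))$, with $\sqrt{R_n}\le R\le R_n$. We show that $K_0$ is rejected with probability tending to one. The same argument applies to the smaller values.

Put $k=k(R)$ and $\ell=\log\log R$. Since $\nu_{l+1}/\nu_l\to1$, we can choose $l$ such that $\nu=\nu_l\sim1/((2a+1)R^2)$. Then $\log l\sim\ell$, so that

$$w_l=e^{-(1+o(1))\ell},\qquad nw_l\to\infty .\tag{5.2}$$

By (H-3) and a Riemann sum,

$$D=\sum_j(1-\nu/\alpha_j)_+^2\sim\frac{2a^2}{(a+1)(2a+1)}\,k,\qquad n\rho_n(R)(1-\nu R^2)\sim2\sqrt{D\ell}.\tag{5.3}$$

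*The pilot sample.* Let $\Gamma_\nu=\Gamma+\nu I$. We have $\operatorname{tr}(\Gamma_\nu^{-1}\Gamma)=O(k)=o(n_0)$. By Lemma 5.3 (a), there is a sequence $\delta\to0$ such that, with probability tending to one,

$$\|\Gamma_\nu^{-1/2}(\Gamma_0-\Gamma)\Gamma_\nu^{-1/2}\|_\infty\le\delta,\qquad\|\Gamma_\nu^{-1/2}(\bar X_0-\mu)\|\le\delta .$$

We condition on a pilot sample with these properties. Put $T=g_l(\Gamma_0)$, $\Sigma=T\Gamma T$ and $\kappa=(1+\delta)/(1-\delta)$. From

$$(1-\delta)\Gamma-\delta\nu I\preceq\Gamma_0\preceq(1+\delta)\Gamma+\delta\nu I$$

we get

$$\lambda_j(\Sigma)\le\kappa\big(1-\nu/\lambda_j(\Gamma_0)\big)_+\le\kappa\big(1-\nu/(\kappa\alpha_j)\big)_+ .$$

Hence

$$\|\Sigma\|_\infty\le\kappa,\qquad\operatorname{tr}\Sigma=O(k),\qquad\|\Sigma\|_2^2\le(1+o(1))D .\tag{5.4}$$

Since $\nu\|T\|_\infty^2\le1$, the norm of $T\Gamma_\nu^{1/2}$ is bounded. Thus $x_0=T(\mu-\bar X_0)$ tends to zero.

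If $\|b\|_\Gamma=1$ and $\|b\|\le R$, then $\|T(\Gamma-\Gamma_0)b\|=O(\delta)$ and

$$\|T\Gamma_0b\|^2=(b,(\Gamma_0-\nu I)_+b)\ge1-\nu R^2-O(\delta).$$

The definition of $\mathcal A$ gives $\tilde\Gamma_e\succeq c\rho_n(R)\sum_{j\le K_0+1}\Gamma b_j\otimes\Gamma b_j$. Therefore

$$\lambda_{K_0+1}(T\tilde\Gamma_eT)\ge c\rho_n(R)(1-\nu R^2-o(1)).\tag{5.5}$$

*The matrices with random signs.* Let $Z=T(X-\mu)$. For a self-adjoint $F$ with $\|F\|_2=1$, the variance of $(Z,FZ)$ is at most $2\|\Sigma\|_\infty^2$. By the Cauchy–Schwarz inequality and $p_s\ge p_*$,

$$\|E(Z\otimes Z\mid Y\in I_s)-\Sigma\|_2=O(1),\qquad\|E(Z\mid Y\in I_s)\|=O(1).$$

Since $z=(1,x_0+Z)$, it follows that

$$\|E(z\otimes z\mid Y\in I_s)-0\oplus\Sigma\|_2=O(1).\tag{5.6}$$

Also, $E(\|z\|^4\mid Y\in I_s)=O(k^2)$ and $n_s/(np_s)\to_p1$. So $\Sigma_s$ differs from its conditional mean by $O_p(k/\sqrt n)$ in Hilbert–Schmidt norm. With (5.4) and (H-4), this gives

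$$\max_s\|\Sigma_s\|_2\le(1+o_p(1))\sqrt D,\qquad\max_s\|\Sigma_s\|_\infty=o_p(\sqrt{k/\ell}).\tag{5.7}$$

For a unit vector $v\in\mathbb R^S$, $v'A(\sigma)v$ has the form $\Phi$ of Lemma 5.3 (b), with operator $\sum_sv_s^2\Sigma_s$. Fix $1<c_1<c$, and take $x=c_1\ell$. The second inequality of (b), applied on a $1/4$-net of the sphere, bounds $\|A(\sigma)\|_\infty$ by a constant times $\sqrt{D\ell}$, outside a set of signs of probability $O(e^{-x})$. For an $\eta$-net $\mathcal N$,

$$\lambda_1(A(\sigma))\le\max_{v\in\mathcal N}v'A(\sigma)v+2\eta\|A(\sigma)\|_\infty .$$

Apply the first inequality of (b) on $\mathcal N$, with $\eta$ small and fixed. As $\sqrt{c_1}<c_1$, we obtain a constant $C'$ such that, with probability tending to one,

$$P_\sigma\Big(\lambda_1(A(\sigma))+r\max_s\|\Sigma_s\|_\infty\ge2c_1\sqrt{D\ell}\Big)\le C'e^{-c_1\ell}.\tag{5.8}$$

*The observed matrix.* Condition also on the groups. Put $\bar z_s=E(z\mid Y\in I_s)$, $e_i=z_i-\bar z_s$ for $i\in J_s$, and $\eta_s=n_s^{-1/2}\sum_{J_s}e_i$. Define $\Psi v=\sum_sv_s\sqrt{n_s}\,\bar z_s$ and $\eta_v=\sum_sv_s\eta_s$. Then

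$$v'Av=\|\Psi v\|^2+2(\Psi v,\eta_v)+\Big[\|\eta_v\|^2-\sum_sv_s^2\operatorname{tr}\Sigma_s\Big].$$

By (5.4) and (5.6), the covariances of the $e_i$ have operator norm $O(1)$ and Hilbert–Schmidt norm $O(\sqrt k)$. Hence the variables $(\eta_s,\eta_{s'})$ for $s\ne s'$, and $\|\eta_s\|^2-n_s^{-1}\sum_{J_s}\|e_i\|^2$, are centered with variance $O(k)$. Furthermore,

$$\operatorname{tr}\Sigma_s-n_s^{-1}\sum_{J_s}\|e_i\|^2=\|\bar z_s\|^2+2n_s^{-1/2}(\bar z_s,\eta_s)=O_p(1).$$

The bracket is thus $O_p(\sqrt k)$, uniformly over unit vectors $v$.

The range of $\Psi$ has dimension at most $S$, so the projection of each $\eta_s$ on it is $O_p(1)$. Therefore, for every fixed $\epsilon>0$,

$$A\succeq(1-\epsilon)\Psi^*\Psi-O_p(\sqrt k)I .\tag{5.9}$$

Replacing $n_s$ by $np_s$ changes the singular values of $\Psi$ by factors tending to one. So does the map $(t,x)\mapsto(t,x-tx_0)$. After these two changes, $\Psi\Psi^*$ becomes $n(1\oplus T\tilde\Gamma_eT)$. By (5.3) and (5.5),

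$$\lambda_{K_0+2}(\Psi^*\Psi)\ge(2c-o_p(1))\sqrt{D\ell}.$$

Since $\ell\to\infty$, (5.9) shows that $\lambda_{K_0+2}(A)\ge2c_1\sqrt{D\ell}$ with probability tending to one.

On this event and that of (5.8), the mean of $\widehat p_l$ over the signs is at most $1/(n+1)+C'e^{-c_1\ell}$. By (5.2), this is $o(w_l)$. Markov's inequality ends the proof. □

### 5.4. Proof of Theorem 3.2 (ii).

We construct one null law and a mixture of alternatives which cannot be distinguished from it.

Put $Z_j=(V_j,X-\mu)/\sqrt{\alpha_j}$, and choose points $y_s\in I_s$. Under $P_0$, the conditional probability of $Y=y_s$ is $h_s/S$, where

$$h_1=h_2=1-\frac{\sum_{j\le K_0}\operatorname{sign}Z_j}{2(K_0+1)},\qquad h_{j+2}=1+\frac{\operatorname{sign}Z_j}{K_0+1}\quad(j\le K_0),$$

and the other $h_s$ equal one. This law has $K_0$ indexes, $K_0$ positive SIR eigenvalues, and $p_s=1/S$.

Let $e(y_1)=1$, $e(y_2)=-1$, and $e(y_s)=0$ otherwise. For a finitely supported unit sequence $\theta$ vanishing on $\{1,\dots,K_0\}$, put $Z_\theta=\sum\theta_jZ_j$ and define

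$$\frac{dP_\theta}{dP_0}=1+e(Y)\tanh(\delta Z_\theta)=\frac{\exp(\delta e(Y)Z_\theta)}{\cosh(\delta e(Y)Z_\theta)} .$$

Because $h_1=h_2$, the law of $X$ is unchanged. The $p_s$ and the previous $K_0$ SIR eigenvectors and eigenvalues are also unchanged. There is one new eigenvector, $b_\theta=\sum\theta_jV_j/\sqrt{\alpha_j}$, with eigenvalue

$$\frac2S\big(E[Z_1\tanh(\delta Z_1)]\big)^2=\frac{2\delta^2}S(1+O(\delta^2)).$$

Fix $c<c_1<1$. For a given $R$, define $\delta$ by $2\delta^2/S=c_1\rho_n(R)$. Put $k'=(1-\eta_0)k(R)$. Take $\theta_j^2$ proportional to $1-(j/k')^a$ for $\eta k'<j\le k'$, and zero elsewhere. For $\eta_0=\eta=0$, Riemann sums would give

$$\sum\theta_j^2/\alpha_j\sim R^2,\qquad\sum\theta_j^4\sim\frac{2(a+1)}{(2a+1)k(R)}.$$

Choosing first $\eta_0>0$ and then $\eta>0$ small enough, we thus have, for all large $R$,

$$\|b_\theta\|\le R,\qquad n^2\rho_n(R)^2\sum\theta_j^4\le\frac4{c_1}\log\log R .\tag{5.10}$$

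The vector $b_\theta$ is orthogonal to $V_1,\dots,V_{K_0}$ for both inner products. So $P_\theta\in\mathcal A(R,c\rho_n(R))$ for large $n$ and $\sqrt{R_n}\le R\le R_n$, whatever the signs of the $\theta_j$.

Choose a geometric sequence of $J\asymp\log R_n$ values of $R$ in this interval, for which the supports of $\theta$ are disjoint. For each of them, $\log\log R\sim\log J$. Our prior picks one of these $J$ blocks uniformly, and gives independent uniform signs to the $\theta_j$.

Define the probability $Q_\theta$ by

$$\frac{dQ_\theta}{dP_0}=\exp\big(\delta e(Y)Z_\theta-\delta^2e(Y)^2/2\big).$$

Since $\log\cosh x\le x^2/2$, the Kullback divergence of $Q_\theta$ with respect to $P_\theta$ is at most $\delta^4/2$. By (H-4), $n\delta^4\to0$ uniformly over the blocks. Pinsker's inequality then allows us to replace $P_\theta^n$ by $Q_\theta^n$.

Condition on the responses, which have the same law under $P_0$ and $Q_\theta$. Outside an event of vanishing probability, $n'=\sum_ie(Y_i)^2=(1+o(1))2n/S$. Under $P_0$, the variables

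$$\zeta_j=n'^{-1/2}\sum_ie(Y_i)Z_{ij},\qquad j>K_0,$$

are independent and standard normal. After averaging over the signs, the likelihood ratio of block $u$ is

$$\Lambda_u=\prod_{j\in\text{block }u}e^{-t_j^2/2}\cosh(t_j\zeta_j),\qquad t_j=\delta\sqrt{n'}\,|\theta_j| .$$

The $\Lambda_u$ are independent under $P_0$, and $\max_jt_j\to0$.

Under the mixture of block $u$, the $\zeta_j$ are independent, with laws $N(\pm t_j,1)$. A Taylor expansion shows that the $j$th term of $\log\Lambda_u$ has mean $t_j^4/4+O(t_j^6)$ and variance $O(t_j^4)$. By (5.10), $\log\Lambda_u$ has mean at most $(c_1+o(1))\log J$ and variance $O(\log J)$.

Fix $c_1<c_2<1$, and put $\tilde\Lambda_u=\Lambda_u1_{\Lambda_u\le J^{c_2}}$. Chebyshev's inequality under the mixture gives $E_0\tilde\Lambda_u\to1$, uniformly in $u$. By independence,

$$\operatorname{var}_0\Big(\frac1J\sum_u\tilde\Lambda_u\Big)\le J^{c_2-1}\to0 .$$

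Hence $E_0|J^{-1}\sum_u\Lambda_u-1|\to0$. The mixture of alternatives therefore approaches $P_0^n$ in total variation, and the average power of $\phi_n$ is at most $\gamma+o(1)$. □

### 5.5. Proof of Theorem 3.3.

Let $P$ be a law as in the conclusion, and let $b$ be a unit vector such that $U=(b,X)$ has no atom. Divide the line into intervals $C_1,\dots,C_J$ with $P(U\in C_j)=1/J$. Draw independent labels $y_j$ from the laws of $Y$ given $U\in C_j$.

Given $y=(y_j)$, define a law $P_y$ as follows. Choose $j$ uniformly, set $Y=y_j$, and draw $X$ from its conditional law under $P$ given $U\in C_j$ and $Y=y_j$. For almost every $y$, the response is a function of $U$ under $P_y$, and $X$ has a fourth moment.

Given that the $n$ observations fall in distinct intervals, the average of $P_y^n$ over $y$ coincides with $P^n$. The total variation distance between these two laws is thus at most $n^2/J$.

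We now modify $P_y$. Write $X=Ub+W$ with $W\perp b$. Independently, with probability $\epsilon$, replace $W$ by $W'-(1-\epsilon)W/\epsilon$, where $W'$ is an independent centered Gaussian variable with injective covariance on $b^\perp$. Under the new law, $Y$ is still a function of $U$, and $E(X\mid U)=Ub$. The fourth moment is finite and the covariance is injective. The test therefore has level at most $\gamma$ under this law.

The modification moves the law of the sample by at most $n\epsilon$ in total variation. The power at $P$ is then at most $\gamma+n^2/J+n\epsilon$. Letting $J\to\infty$ and $\epsilon\to0$ completes the proof. □
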